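# A note on the number of possible MAP partitions in Normal Bayesian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajkowski and Noble proved that the MAP clusters of a conjugate exponential Bayesian mixture are separated by affine functions of the sufficient statistic. They suggested using this to restrict the search for the MAP partition. We determine how far such a restriction can go if it must be valid for every base density and every exchangeable prior on partitions. Fix $d\ge2$ and draw $n$ independent points in $\mathbb R^d$ from a density that is bounded, is bounded below on some ball, and has an exponential moment. Count the partitions that are the unique MAP partition for some such prior. Almost surely, the logarithm of this number is $(1-1/d)\,n\ln n+O(n)$ for Normal components with unrestricted covariances, and $\Theta(n\ln\ln n)$ for spherical components with unrestricted scales. It is $\Theta(n)$ for an arbitrary covariance matrix common to all components, provided that the data have bounded support. The first and third lower bounds hold already for Dirichlet process mixtures.

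## 1 Introduction

A Bayesian mixture model gives a posterior distribution on the partitions of the data, and a mode of this distribution is called a *MAP partition*. Rajkowski (2019) showed that its clusters are linearly separated in the Dirichlet process mixture of Normals with a fixed covariance matrix. Rajkowski and Noble (2019), cited below as [RN], extended this to conjugate exponential families: any two clusters are separated by an affine function of the sufficient statistic. For their three Normal models the boundaries are hyperplanes, ellipsoids and general quadrics.

This theorem uses almost nothing about the prior. Given the data, it produces one list of partitions that contains the MAP partition whatever prior is chosen. The discussion in [RN] proposes to search this list and observes that it remains very long. We ask how short such a list can be made by *any* theorem that holds for all priors.

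We answer this for random data in the three Normal models. The answers have three different orders of growth. With unrestricted covariances, the shortest list has $n^{(1-1/d)n}$ members up to an exponential factor. The exponent depends on the dimension $d$ of the data, rather than on the dimension $d(d+3)/2$ of the sufficient statistic. The upper bounds improve on separability by a factor $n^{\Omega(n)}$, except for a common covariance matrix in the plane. The lower bounds show where improvement stops.

The link between optimal partitions, separation and power diagrams goes back to Barnes, Hoffman and Rothblum (1992) and Aurenhammer, Hoffmann and Aronov (1998). The closest counting results concern $p$ clusters in $\mathbb R^D$. For fixed $p$ and $D\ge3$, Alon and Onn (1999) showed that the maximal number of separable partitions is $\Theta(n^{D\binom p2})$. Inaba, Katoh and Imai (1994) bounded the number of Voronoi partitions by $n^{O(Dp)}$. When $p$ is proportional to $n$, bounds of this form do not improve on the total number of partitions. For $D=2$ exponential bounds are known (Sharir and Welzl, 2006), and Ge, Shu and Xu (2026, Section 3.2) give the bound $(Cn/p)^{6p}$.

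For random points, Dwyer (1991) and Devillers, Erickson and Goaoc (2008) estimated the sizes of particular Delaunay-type complexes. Our upper bounds must hold simultaneously for all power diagrams in the space of the sufficient statistic, including those chosen after seeing the sample.

## 2 Formal statement of the result

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_I=(x_i)_{i\in I}$, and $x^{(j)}$ is the $j$-th coordinate of $x$. The symbol $|\cdot|$ denotes the cardinality of a finite set, and otherwise the volume in the relevant dimension. Throughout, $d\ge2$ is fixed. Positive constants $c,C,\gamma$ may change from line to line. They depend only on $d$ and the law of the data.

### 2.1 Mixture models and the MAP partition

A model consists of an exchangeable law $p_n$ on the partitions of $[n]$, a base density $\pi$, and component densities
$$g_\theta(x)=h(x)\exp\{T(x)^\top\eta(\theta)-B(\theta)\},$$
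where $T\colon\mathbb R^d\to\mathbb R^D$ is continuous. Exchangeability means that $p_n(\mathcal I)$ depends only on the block sizes of $\mathcal I$. A MAP partition maximises
$$p_n(\mathcal I)\prod_{I\in\mathcal I}f(x_I),\qquad f(x_I)=\int\prod_{i\in I}g_\theta(x_i)\,\pi(\theta)\,d\theta .$$
We assume that all $f(x_I)$ are positive and finite. In the Dirichlet process mixture with concentration $\alpha$, written $\mathrm{DP}(\alpha)$, we have $p_n(\mathcal I)\propto\alpha^{|\mathcal I|}\prod_I(|I|-1)!$.

Every base density is covered by [RN], because the conjugate prior there contains an arbitrary factor $H(\theta)$. Their $p_n$ is generated by random mixture weights, but their proof uses only exchangeability. We admit all exchangeable laws and indicate when the Dirichlet process suffices.

### 2.2 Regular partitions

Let $\mathcal V$ be the space of functions $x\mapsto a^\top T(x)+b$. We also regard its elements as affine functions on $\mathbb R^D$.

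**Definition 2.1.** A partition $\mathcal I$ is *regular* if there are $\varphi_I\in\mathcal V$, $I\in\mathcal I$, such that
$$\varphi_I(x_i)>\varphi_J(x_i)\qquad\text{whenever } i\in I\text{ and }J\in\mathcal I\setminus\{I\}.\tag{2.1}$$

In other words, $\mathcal I$ is induced by a power diagram in $\mathbb R^D$. A regular partition is separable in the sense of [RN]. Regularity is exactly what can be guaranteed from $T$ and the data alone.

**Proposition 2.2.** *Suppose that $T(x_1),\dots,T(x_n)$ are distinct.*

*(a) In every model with statistic $T$, some MAP partition is regular.*

*(b) Let $0<\alpha<1$. Every regular partition is the unique MAP partition of a $\mathrm{DP}(\alpha)$ mixture with statistic $T$, for a suitable carrier $h$ and base density $\pi$.*

Part (a) adapts the argument of Barnes, Hoffman and Rothblum. Both parts are proved in Section 4.1.

### 2.3 Main result

We consider the three Normal kernels of [RN]. Their standard conjugate priors are the Normal, the Normal-inverse-Gamma and the Normal-inverse-Wishart, respectively.

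| Model | Components | $T(x)$ | $D$ |
|---|---|---|---|
| 1 | $N(\mu,\Sigma_0)$, common $\Sigma_0$ | $x$ | $d$ |
| 2 | $N(\mu,\lambda\,\mathrm{Id})$ | $(x,\Vert x\Vert^2)$ | $d+1$ |
| 3 | $N(\mu,\Lambda)$ | $(x,(x^{(j)}x^{(k)})_{j\le k})$ | $d(d+3)/2$ |

In Model 2, any other fixed shape matrix reduces to the identity by a linear change of coordinates.

**Definition 2.3.** Given the data and one of these models, a partition is *attainable* if it is the unique MAP partition for some exchangeable $p_n$ and some base density. In Model 1 the hyperparameter $\Sigma_0$ may also be chosen. Let $A_n$ and $R_n$ be the numbers of attainable and of regular partitions.

A list that contains a MAP partition for every prior must include all attainable partitions. By Proposition 2.2(a), the regular partitions form such a list. The shortest list therefore has between $A_n$ and $R_n$ members.

**Theorem 2.4.** *Let $X_1,X_2,\dots$ be independent observations from a density on $\mathbb R^d$, $d\ge2$. Suppose that the density is bounded, that it is bounded away from zero on some ball, and that $\mathbb E e^{\varepsilon\Vert X_1\Vert}<\infty$ for some $\varepsilon>0$. Almost surely, the following hold for all large $n$.*

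*(1) In Model 1,*
$$2^{n-1}\le A_n\le R_n\le(\ln n)^{Cn},$$
*and $R_n\le C^n$ if the density has bounded support.*

*(2) In Model 2,*
$$(\ln n)^{cn}\le A_n\le R_n\le(\ln n)^{Cn}.$$

*(3) In Model 3,*
$$c^n\,n^{(1-1/d)n}\le A_n\le R_n\le C^n\,n^{(1-1/d)n}.$$

*The lower bounds in (1) and (3) hold even if $p_n$ is required to be $\mathrm{DP}(\alpha)$, for any given $\alpha>0$. The lower bound in (2) uses laws $p_n$ that fix the block sizes.*

The proof occupies Sections 4.2–4.7. Every finite mixture of nondegenerate Normals satisfies the general assumptions of the theorem.

### 2.4 Comparison with separability

Let $m=\lceil D/2\rceil$. Almost surely any $D+1$ of the points $T(X_i)$ are affinely independent, because the relevant determinant is a nonzero polynomial. So every partition into blocks of size at most $m$ is separable. To count such partitions, take $m$ disjoint groups of $\lfloor n/m\rfloor$ indices and form blocks with one index from each group, leaving the other indices as singletons. This gives
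$$(\lfloor n/m\rfloor!)^{m-1}\ge c^n n^{(1-1/m)n}\tag{2.2}$$
partitions. Comparing with Theorem 2.4 yields the following.

**Corollary 2.5.** *Under the assumptions of Theorem 2.4, the regular partitions almost surely form a fraction at most $n^{-\delta n+o(n)}$ of the separable ones. Here $\delta=1-1/m$ in Models 1 and 2, and $\delta=1/d-1/m$ in Model 3. We have $\delta>0$ except in Model 1 with $d=2$.*

For example, take Model 3 in $\mathbb R^3$. Quadratic separability leaves at least $c^nn^{4n/5}$ partitions, while the shortest list has $n^{2n/3}e^{O(n)}$.

## 3 Discussion of potential applications

Theorem 2.4 measures how much a search can be pruned before the prior is known. With a common covariance matrix and bounded data, a list of exponential length suffices in every fixed dimension. One free scale per cluster already rules this out, though only by a factor $\ln\ln n$ in the exponent. With free covariance matrices, the list must have $n^{\Omega(n)}$ members even for Dirichlet process mixtures.

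These are statements about lists, not running times. The lower bounds vary the base density with the data and the target partition. They do not exclude stronger results for one particular prior, such as the standard Normal-inverse-Wishart.

Two gaps remain. In Model 1 with unbounded support, the bounds on $\ln A_n$ differ by a factor $\ln\ln n$. In Model 2, if both the Normal kernel and the Dirichlet process are imposed, our argument gives only the lower bound $2^{n-1}$. By Proposition 2.2(b), the bound $(\ln n)^{cn}$ does hold for $\mathrm{DP}(\alpha)$ with $\alpha<1$ if the carrier $h$ may vary, as it may in [RN].

## 4 Proofs

### 4.1 Proof of Proposition 2.2

*Proof of (a).* Put $t_i=T(x_i)$, and let $n_1,\dots,n_p$ be the block sizes of a MAP partition. For an ordered partition with these sizes, let $s=(s_1,\dots,s_p)$ be the vector of block sums of the $t_i$. Up to an additive constant, its log posterior weight is
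$$\sum_j\ln\int\exp\{s_j^\top\eta(\theta)-n_jB(\theta)\}\,\pi(\theta)\,d\theta .$$
This is convex in $s$ by Hölder's inequality. Hence some MAP partition $(I_1,\dots,I_p)$ gives a vertex of the convex hull of all the vectors $s$. Choose $a_1,\dots,a_p$ so that $\sum_ja_j^\top s_j$ is maximised only at this vertex.

Give the arc $j\to l$ the length $\min_{i\in I_j}(a_j-a_l)^\top t_i$. Moving one point along each arc of a simple cycle preserves the block sizes. It changes $s$, because the $t_i$ are distinct. So every cycle has positive length, and this remains true after all arcs are shortened by a small amount. Shortest-path potentials then give numbers $b_j$ with $b_l-b_j<(a_j-a_l)^\top t_i$ for all $i\in I_j$ and $l\ne j$. The functions $a_j^\top T+b_j$ satisfy (2.1). ∎

The next lemma is used for (b) and for the Normal models.

**Lemma 4.1.** *Fix $\mathcal I$, $\alpha>0$ and $w>0$ with $\alpha w<1$ and $w|\mathcal I|\le1$. Consider a kernel, continuous in $\theta$, and parameters $\theta_I$ such that*
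$$g_{\theta_I}(x_i)\ge\rho\, g_{\theta_J}(x_i)>0\qquad(i\in I,\ J\ne I).$$
*If $w|\mathcal I|<1$, suppose that a further parameter $\theta_0$ satisfies the same inequalities in place of $\theta_J$. If $\rho$ is large enough in terms of $n,\alpha,w$, then $\mathcal I$ is the unique MAP partition under $\mathrm{DP}(\alpha)$ for some base density.*

*Proof.* First let the base measure put mass $w$ at each $\theta_I$ and any remaining mass at $\theta_0$. For $i\in I$ put $m_i=g_{\theta_I}(x_i)$. For nonempty $J\subset[n]$, the ratio $f(x_J)/\prod_{i\in J}m_i$ is within $1/\rho$ of $w$ if $J$ lies in a block of $\mathcal I$. Otherwise it is at most $1/\rho$.

Divide all posterior weights by $\prod_im_i$ and let $\rho\to\infty$. The weight of a partition $\mathcal J$ tends to zero unless $\mathcal J$ refines $\mathcal I$. In that case it tends, up to a common factor, to $(\alpha w)^{|\mathcal J|}\prod_J(|J|-1)!$. Since $\alpha w<1$, splitting a block strictly decreases this quantity. So $\mathcal I$ is the unique MAP partition for large $\rho$. The finitely many strict inequalities persist when each atom is replaced by a density supported sufficiently close to it. ∎

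*Proof of (b).* Take $\varphi_I$ as in (2.1) and put $F=\max_I\varphi_I$. Choose disjoint equal balls around the data points, so small that $F=\varphi_I$ on the ball around $x_i$ for $i\in I$. Let $u$ be the uniform density on their union, and set $h=ue^{-KF}$ for a large $K$.

The densities $g_I=he^{K\varphi_I}/Z_I$ belong to the exponential family with carrier $h$ and statistic $T$. Their normalising constants satisfy $1/n\le Z_I\le1$. Thus $g_I(x_i)/g_J(x_i)\to\infty$ as $K\to\infty$, for $i\in I\ne J$. Apply Lemma 4.1 with $w=1/|\mathcal I|$. ∎

### 4.2 The lower bounds

**Lemma 4.2.** *In any of Models 1–3, suppose that the functions $\varphi_I$ in (2.1) all vanish at some point $x_0$. Then $\mathcal I$ is attainable under $\mathrm{DP}(\alpha)$ for every $\alpha>0$.*

*Proof.* Let $g$ be the density of $N(x_0,\varepsilon^2\mathrm{Id})$. For fixed $K$ and small $\varepsilon$, the densities $g_I=ge^{K\varphi_I}/Z_I$ are components of the model. In Model 1 their common covariance matrix is $\varepsilon^2\mathrm{Id}$. By dominated convergence, $Z_I\to e^{K\varphi_I(x_0)}=1$ as $\varepsilon\to0$.

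Taking first $K$ large and then $\varepsilon$ small makes all the ratios $g_I(x_i)/g_J(x_i)$, $i\in I\neq J$, as large as we wish. Apply Lemma 4.1 with $w=1/(n+\alpha)$, taking for $\theta_0$ a component with a very distant mean. ∎

**Model 1.** Almost surely we can choose the origin so that all $X_i^{(1)}$ are positive and the ratios $X_i^{(2)}/X_i^{(1)}$ are distinct. Cut the ordered ratios into runs at thresholds $r_1<\dots<r_{p-1}$. The functions
$$\varphi_j(x)=\sum_{l<j}\big(x^{(2)}-r_lx^{(1)}\big),\qquad j=1,\dots,p,$$
satisfy (2.1) and vanish at the origin. By Lemma 4.2, all $2^{n-1}$ such partitions are attainable. The same argument applies in Model 2.

**Model 3.** Almost surely there is a point $x_0$ such that any $d+1$ of $x_0,X_1,\dots,X_n$ are affinely independent. For $|I|\le d$, choose an affine function $a_I$ on $\mathbb R^d$ that vanishes on $X_I$, vanishes at no other observation, and has $a_I(x_0)=1$. For any partition into blocks of size at most $d$, the functions $\varphi_I=1-a_I^2$ satisfy the assumptions of Lemma 4.2. The count (2.2), with $d$ in place of $m$, gives the lower bound in (3).

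**Model 2.** We use a version of the empty-ellipse graph of Devillers, Erickson and Goaoc (2008). Consider the ellipsoids $\{e<0\}$, where
$$e(x)=(x^{(1)}-z^{(1)})^2+a\Vert x-z\Vert^2-r,\qquad z\in\mathbb R^d,\ a,r>0.\tag{4.1}$$
Suppose that each block $I$ of a partition consists of all the observations in such an ellipsoid $\{e_I<0\}$. Then the partition is regular. Indeed, $\varphi_I=(x^{(1)})^2-e_I$ belongs to $\mathcal V$, and $e_I(X_i)<0\le e_J(X_i)$ for $i\in I\ne J$. Every singleton is a block of this kind.

After a similarity, the density lies between two positive constants on $[0,1]^d$. Let $q=4^j$ with $j\ge1$ and $q^d<n$. The number of such scales $j$ is $\ell\ge c\ln n$. At scale $j$, divide the first side of the cube into $\lceil n/q^{d-1}\rceil>q$ equal parts, and every other side into $q$ parts. This gives between $n$ and $2n$ boxes, whose inscribed ellipsoids have the form (4.1).

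Call a box *good* if its open inscribed ellipsoid contains exactly two observations, and their second coordinates differ by more than $1/(2q)$. Each box is good with probability at least $\binom n2\,cn^{-2}(1-C/n)^{n-2}\ge c$. Changing one observation changes the number of good boxes by at most two. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely for large $n$ there are at least $c_1n$ good boxes at every scale, for a constant $c_1>0$.

The good boxes at one scale define a matching on $[n]$. Different scales give different edges, because at scale $j$ the second coordinates differ by a number in $(4^{-j}/2,4^{-j})$. We obtain a graph with at least $c_1n\ell$ edges and maximum degree at most $\ell$. Choose $k=\lfloor c_1n/4\rfloor$ disjoint edges one at a time. There are at least $c_1n\ell/2$ choices at each step, so the graph has at least
$$(c_1n\ell/2)^k/k!\ge(2\ell)^k\ge(\ln n)^{cn}$$
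matchings with $k$ edges. Completed by singletons, each of them is a regular partition.

It remains to show that such a partition $\mathcal I$ is attainable with the Normal kernel. Subtract a common multiple of $\Vert x\Vert^2$ to make every $\varphi_I$ strictly concave. Then $e^{K\varphi_I}=Z_Ig_{\theta_I}$ for a spherical Normal density $g_{\theta_I}$. Let $p_n$ be uniform on the partitions with the same block sizes as $\mathcal I$. Let the base measure have an atom $\theta_I$ of weight proportional to $Z_I^2$ for each pair $I\in\mathcal I$, and an atom $N(X_i,\lambda\,\mathrm{Id})$ of fixed weight for each singleton $\{i\}\in\mathcal I$.

As $\lambda\to0$, the marginals of these singletons grow like $\lambda^{-d/2}$, and all other marginals of singletons and pairs stay bounded. So competitors with a different set of singletons eventually lose. The marginal of a pair $\{i,j\}$ tends to a common multiple of
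$$\sum_{I\in\mathcal I,\ |I|=2}\exp\{K\varphi_I(X_i)+K\varphi_I(X_j)\}.$$
By (2.1), if $K$ was chosen large enough, the pairs of $\mathcal I$ strictly beat every other pairing of the same indices. Finally, replace the atoms by densities as in Lemma 4.1. This proves the lower bound in (2). ∎

### 4.3 Covering the sections of a convex function

Let $\Omega\subset\mathbb R^D$ be a convex body and $F$ a continuous convex function on it. A *section* is a nonempty set $\{y\in\Omega:F(y)\le\varphi(y)\}$ with $\varphi$ affine. For a convex body $S$, let $S^+$ be its dilate by the factor $12(D+1)^3$ about its centroid.

The next lemma follows the economic cap coverings of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). Its main step is a form of the engulfing property of sections (cf. Gutiérrez and Huang, 2000).

**Lemma 4.3.** *Let $0<v\le|\Omega|$. Given finitely many sections of volume at most $v$, there are at most $2^D|\Omega|/v$ sections $S$ of volume exactly $v$ such that each given section lies in one of the sets $S^+$.*

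*Proof.* The volume of $\{F\le\varphi+s\}$ is continuous in $s\ge0$, since the level sets of a convex function above its minimum are null. We may therefore enlarge all the given sections to volume $v$.

The *height* of $S$ is $H=\max g$, where $g=\varphi-F$ is concave. The *core* of $S$ is its dilate by $1/2$ about its centroid $o$. Go through the sections in order of decreasing height, and keep a section if its core misses the cores of those already kept. At most $2^D|\Omega|/v$ are kept. It suffices to show that $S'\subset S^+$ whenever the cores of $S$ and $S'$ share a point $z$ and $H'\le H$.

Put $\beta=1/(2D+2)$. For any $y$, define $y^*$ by $z=(1-\beta)y^*+\beta y$. The classical inclusion $-(S-o)\subset D(S-o)$ shows that $y\in S$ implies $y^*\in S$, and likewise for $S'$. Taking $y$ to be a maximiser of $g$ gives $g(z)\ge\beta H$.

Now let $y\in S'$, and let $g'=\varphi'-F$ correspond to $S'$. Since $g-g'$ is affine,
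$$(1-\beta)g(y^*)+\beta g(y)-g(z)=(1-\beta)g'(y^*)+\beta g'(y)-g'(z)\ge-H .$$
Hence $g(y)\ge-2H/\beta$. With $\tau=\beta^2/3$, concavity gives
$$g(z+\tau(y-z))\ge(1-\tau)\beta H-2\tau H/\beta\ge0 .$$
So $z+\tau(y-z)\in S$. The classical inclusion now gives $y-o\in\tau^{-1}(D+1)(S-o)$, that is, $y\in S^+$. ∎

By John's ellipsoid theorem, there is $M=M(D)>1$ such that every $S^+$ lies in the interior of a parallelepiped of volume $M|S|$.

### 4.4 Model 1 with bounded support

We may assume that the density is supported in $Q=[0,1]^d$ and bounded by $b$. We show that $\mathbb ER_n\le C^n$. The almost sure bound then follows from Markov's inequality and the Borel–Cantelli lemma.

*A tree of parallelepipeds.* The convex bodies $S\subset Q$ of volume $1/(2M)$ form a compact set in the Hausdorff metric, and $S\mapsto S^+$ is continuous. So there are finitely many affine maps $G_1,\dots,G_N$ with $|\det G_k|=1/2$ such that each such $S^+$ lies in some $G_k(Q)$. Fix an affine map $G_0$ with $G_0(Q)\supset Q^+$ and $|\det G_0|=M$.

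To the node $k_1\dots k_j$ of the $N$-ary tree attach the parallelepiped $G_0G_{k_1}\cdots G_{k_j}(Q)$, of volume $M2^{-j}$. By affine invariance, if a convex body $S$ of volume $2^{-j-1}$ lies in a node of depth $j$, then $S^+$ lies in one of its children. The tree does not depend on the data.

*Encoding a partition.* Let $\mathcal I$ be regular and put $F=\max_I\varphi_I$. The cells $U_I=\{x\in Q:F(x)=\varphi_I(x)\}$ are sections, and their volumes sum to one. Let $j_0=\lceil\log_2n\rceil$. The *level* of $I$ is the largest $j\le j_0$ with $|U_I|\le2^{-j}$.

For $j=j_0,\dots,0$ in turn, apply Lemma 4.3 with $v=2^{-j}$ to the cells of level $j$ and the members of $\mathcal C_{j+1}$, where $\mathcal C_{j_0+1}=\emptyset$. Call the resulting family $\mathcal C_j$. It has at most $2^{d+j}$ members, and the members of $\mathcal C_0$ equal $Q$.

Working down from the root, we can assign to each $S\in\mathcal C_j$ a node of depth $j$ that contains $S^+$. The assigned nodes form a rooted subtree with at most $s=2^{d+2}n$ nodes. Each block of level $j$ lies in a node of this subtree at depth $j$.

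Record the subtree, and the multiset of nodes used by the blocks of level less than $j_0$. There are at most $2^{Ns}$ subtrees, as one sees by listing the sets of children in breadth-first order. For each there are at most $2^{n+s}$ multisets. A block of level $j<j_0$ has $|U_I|>2^{-j-1}$, so the nodes in the multiset have total volume at most $2M$. Each node of depth $j_0$ has volume at most $M/n$.

*Counting.* Fix a record with these properties. A partition with this record arises by assigning each index $i$ to an entry of the multiset, or to a node of depth $j_0$, that contains $X_i$. The indices assigned to each node of depth $j_0$ are then partitioned in some way. By independence, the expected number of ways to do this is at most
$$n!\,[z^n]\exp\big\{2Mbz+s(e^{Mbz/n}-1)\big\}\le\frac{n!}{n^n}\exp\{2Mbn+se^{Mb}\}\le C^n .$$
Here $[z^n]$ denotes the coefficient of $z^n$, and we bounded it by evaluating the series at $z=n$. Summing over the records proves the claim. ∎

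### 4.5 A volume inequality

We turn to Models 2 and 3, where the points $T(x)$ lie on a curved surface. Put $\kappa=1$ in Model 2 and $\kappa=d$ in Model 3. Fix a small $c_0=c_0(d)>0$. Call a subset of $Q=[0,1]^d$ *wide* if it contains two points at distance at least $c_0$ (Model 2), or the vertices of a simplex of volume at least $c_0$ (Model 3).

**Lemma 4.4.** *Let a parallelepiped $\Pi\subset\mathbb R^D$ contain the image under $T$ of a wide set. If $\omega=\{x\in Q:T(x)\in\Pi\}$ has volume $a>0$, then*
$$|\Pi|\ge c\,a^\kappa/\ln^\gamma(2/a).$$

Inequalities of this type appear in Oberlin's (2003) work on affine dimension. The wideness assumption is what gives the small exponent $\kappa$.

We use the following fact. Let $L\subset\mathbb R^k$ be compact, convex and symmetric about zero, and let $P$ be the projection along a coordinate subspace $Z$. Then
$$|L|\ge2^{-k}\,|L\cap Z|\,|PL|,\tag{4.2}$$
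because each fibre of $L$ over $\frac12PL$ contains a translate of $\frac12(L\cap Z)$.

**Lemma 4.5.** *For $w\in\mathbb R^k$, let $\psi_k(w)\in\mathbb R^{k(k+1)/2}$ list the monomials $w_j$ and $w_jw_l$, $j<l$. Let $\omega\subset[-1,1]^k$ be compact, with volume $a>0$. If a compact convex symmetric set $L$ contains $\psi_k(\omega)-\psi_k(\omega)$, then*
$$|L|\ge c\,a^k/\ln^\gamma(2^{k+1}/a),$$
*where $c$ and $\gamma$ depend only on $k$.*

*Proof.* The case $k=1$ is clear. For $k\geq2$, let $E_t$ be the compact set of $y\in[-1,1]^{k-1}$ over which the fibre of $\omega$ has measure at least $t$. Fibres of measure less than $a/2^k$ account for at most half of $\omega$. Splitting the others into dyadic classes, we find $t\le2$ with
$$t|E_t|\ge ca/\ln(2^{k+1}/a).$$

Let $Z$ be the $k$-dimensional coordinate subspace of the monomials containing $w_k$. Subtracting the images of two points in one fibre shows that $L\cap Z$ contains $t(1,y)$ for every $y\in E_t$. Hence $|L\cap Z|\ge t^k|E_t|/k$. Also, $PL$ contains $\psi_{k-1}(E_t)-\psi_{k-1}(E_t)$. By (4.2) and induction,
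$$|L|\ge c\,(t|E_t|)^k/\ln^\gamma(2^k/|E_t|).$$
The claim follows, since $|E_t|\ge t|E_t|/2$. ∎

*Proof of Lemma 4.4.* In Model 2, one of the two points of the wide set, say $y$, is at distance at least $c_0/2$ from at least half of $\omega$. On that half, the map
$$(x,s)\mapsto T(y)+s(T(x)-T(y)),\qquad0<s\le1,$$
is injective and takes values in $\Pi$. Its Jacobian has absolute value $s^d\Vert x-y\Vert^2$. Hence $|\Pi|\ge ca$.

In Model 3, let $u_0,\dots,u_d$ be the barycentric coordinates of $x$ with respect to the simplex in the wide set. They are bounded by a constant on $Q$. The statistic $T$ is affinely equivalent to
$$\big(u_1,\dots,u_d;\ (u_ju_l)_{0\le j<l\le d}\big).$$
The set of admissible simplices is compact, so this change of coordinates distorts volumes by a bounded factor.

In the new coordinates, the vertices of the simplex map to the vertices of the standard simplex in $\mathbb R^d\times\{0\}$. Put $L=\Pi-\Pi$, and let $P$ be the projection onto the second group of coordinates. By (4.2), $|\Pi|\ge c|PL|$. Moreover, $PL$ contains $(u_ju_l)_{j<l}$ for every $x\in\omega$.

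After relabelling, $|u_0|$ is the largest of the $|u_j|$ on a compact part of $\omega$ of volume at least $a/(d+1)$. There $|u_0|\ge1/(d+1)$, and the point $w$ with coordinates $w_j=u_j/u_0$ lies in $[-1,1]^d$. The map $(u_1,\dots,u_d)\mapsto w$ is injective, with Jacobian of absolute value $|u_0|^{-d-1}\ge c$. So these points $w$ fill a compact set of volume at least $ca$.

Finally, $(u_ju_l)_{j<l}=u_0^2\,\psi_d(w)$, so $\psi_d(w)\in(d+1)^2PL$. Apply Lemma 4.5 to $2(d+1)^2PL$. ∎

### 4.6 Counting facets

From now on $u\lesssim v$ means $u\le C(\ln n)^Cv$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. For a class of finite VC dimension, with probability at least $1-n^{-2}$, every set $E$ in the class contains at most $2n\,\mathbb P(X_1\in E)+C\ln n$ observations. We apply it to the sets defined by at most $2d+2D$ polynomial inequalities of degree at most two.

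By the exponential moment assumption, almost surely for large $n$ all observations lie in the centred cube of side $C\ln n$. Rescale this cube to $Q$, which leaves $\mathcal V$ unchanged. The rescaled density is $\lesssim1$. So, almost surely for large $n$, every set $E$ in the above class satisfies
$$\#\{i\le n:X_i\in E\}\lesssim1+n|E|.\tag{4.3}$$
The rest of the argument is deterministic. It uses only (4.3) and the affine independence of any $D+1$ of the points $T(X_i)$.

Let $U\subset[n]$, and let $\zeta\in\mathbb R^n$ be a vector of *heights*. A set $J\subset U$ with $|J|=D+1$ is a *facet* of $(U,\zeta)$ if some $\varphi_J\in\mathcal V$ satisfies $\varphi_J(X_i)=\zeta_i$ on $J$ and $\varphi_J(X_i)<\zeta_i$ on $U\setminus J$.

**Lemma 4.6.** *In Models 2 and 3, the number of facets is $\lesssim n^\kappa$, uniformly in $U$ and $\zeta$.*

*Proof. Step 1: frames.* We assign each facet $J$ to a parallelepiped $W\supset X_J$ in $\mathbb R^d$, called its *frame*. Each frame is mapped onto $Q$ by a similarity in Model 2 and by an affine map in Model 3. These maps preserve $\mathcal V$. We arrange that for each facet either $|W|\le C/n$ or the image of $X_J$ is wide, and that
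$$\sum_W(1+n|W|)^\kappa\lesssim n^\kappa.\tag{4.4}$$

In Model 2, take the larger of $n^{-1/d}$ and the sup-norm diameter of $X_J$, and round it up to a power of two, $\rho$. Use a cube of side $2\rho$ with corners in $\rho\mathbb Z^d$. There are $O(\ln n)$ values of $\rho$ and $O(\rho^{-d})$ cubes for each, which gives (4.4).

In Model 3, let $E_J=\operatorname{conv}X_J$ if this set has volume at least $1/n$. Otherwise enlarge it within $Q$ to a convex body $E_J$ of volume $1/n$. Let $\sigma_J$ be a simplex of maximal volume in $E_J$, with vertices at extreme points. By maximality, the barycentric coordinates of points of $E_J$ with respect to $\sigma_J$ lie in $[-1,1]$. In particular $|\sigma_J|\ge c|E_J|$. Group the facets according to $|\sigma_J|\in(\Delta/2,\Delta]$, where $\Delta$ is a power of two with $c/n\le\Delta\le1$.

For a simplex $\sigma$ with ordered vertices, let $\mathcal N(\sigma)$ be the set of tuples $(y_0,\dots,y_d)\in\sigma^{d+1}$ in which the $j$-th barycentric coordinate of $y_j$ is at least $3/4$ for each $j$. This set has volume $(4^{-d}|\sigma|)^{d+1}$, and its tuples span simplices of volume at most $|\sigma|$.

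The tuples in $Q^{d+1}$ that span volume at most $\Delta$ form a set of volume at most $C\Delta$. To see this, take the $y_j$ independent and uniform. The spanned volume is $\delta_1\cdots\delta_d/d!$, where $\delta_j$ is the distance from $y_j$ to the affine hull of its predecessors. Conditionally on the predecessors, $\mathbb P(\delta_d\le s)\le Cs$. Also $\mathbb E\delta_j^{-1}\le C$ for $j<d$, since the hull then has codimension at least two. Integrating successively gives the bound.

In each group, choose a maximal family of simplices $\sigma$ whose sets $\mathcal N(\sigma)$ are disjoint. By the last two paragraphs it has at most $C\Delta^{-d}$ members, and each $\mathcal N(\sigma_J)$ meets some chosen $\mathcal N(\sigma)$.

Let $Y$ and $Y'$ be the matrices whose columns are the barycentric coordinates of a common tuple with respect to $\sigma$ and $\sigma_J$. In the $\ell^1$ operator norm, $\Vert Y\Vert=1$ and $\Vert Y'-\mathrm{Id}\Vert\le1/2$. The matrix $Y(Y')^{-1}$ converts coordinates for $\sigma_J$ into coordinates for $\sigma$, and has norm at most $2$. So $E_J$ lies in
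$$W=\{x:\ |u_1(x)|,\dots,|u_d(x)|\le2(d+1)\},$$
where the $u_j$ are barycentric coordinates for $\sigma$. Take this as the frame of $J$.

The volume of $W$ is comparable to $\Delta$. If $E_J$ was enlarged, then $|W|\le C/n$. Otherwise $\sigma_J$ has its vertices in $X_J$, and the image of $X_J$ is wide. Each of the $O(\ln n)$ groups contributes at most $C\Delta^{-d}(n\Delta)^d=Cn^d$ to (4.4).

*Step 2: one frame.* A frame with $|W|\le C/n$ contains $\lesssim1$ observations by (4.3), and hence $\lesssim1$ facets. Consider any other frame. Map it onto $Q$, and put $\nu=1+n|W|$. Let $\Omega$ be a fixed box containing $T(Q)$, and let $F$ be the maximum of the affine functions $\varphi_J$ over the facets assigned to this frame.

The cell $\{y\in\Omega:F(y)=\varphi_J(y)\}$ is a section and contains $T(X_J)$. Different cells have disjoint interiors, so at most $\nu^\kappa$ of them have volume greater than $v=|\Omega|\nu^{-\kappa}$. By Lemma 4.3, each remaining cell lies in one of at most $C\nu^\kappa$ parallelepipeds $\Pi$ of volume $Mv$.

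If such a $\Pi$ contains one of the cells, it contains the image of a wide set. Lemma 4.4 then shows that $\{x\in Q:T(x)\in\Pi\}$ has volume $\lesssim1/\nu$. Before the frame was mapped onto $Q$, this set had volume $\lesssim|W|/\nu\le1/n$. By (4.3) it contains $\lesssim1$ observations, and so $\lesssim1$ facets. Thus the frame receives $\lesssim\nu^\kappa$ facets, and (4.4) completes the proof. ∎

### 4.7 The upper bounds in Models 2 and 3

Both sampling arguments below are instances of the method of Clarkson and Shor (1989). Put $k=\lceil\ln^2n\rceil$ and $r=\lfloor2n/\ln n\rfloor+1$. For heights $\zeta$, let $\mathcal L(\zeta)$ be the family of all sets of the form $\{i:\varphi(X_i)>\zeta_i\}$, $\varphi\in\mathcal V$, that have at most $k$ elements.

**Lemma 4.7.** *We have $|\mathcal L(\zeta)|\lesssim n^\kappa$, uniformly in $\zeta$.*

*Proof.* Lowering $\varphi$ slightly makes all the inequalities defining a set strict. So a small perturbation of $\zeta$ loses no set, and we may assume that no $\varphi$ agrees with $\zeta$ at $D+2$ indices.

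For $E\in\mathcal L(\zeta)$, consider the polyhedron of those $\varphi$ with $\varphi(X_i)\ge\zeta_i$ on $E$ and $\varphi(X_i)\le\zeta_i$ off $E$. It contains no line, so it has a vertex $\varphi^*$. This function agrees with $\zeta$ on a set $J$ of $D+1$ indices and exceeds it on a set $E^*$, where $E^*\subset E\subset E^*\cup J$. The set $J$ determines $\varphi^*$, and thus accounts for at most $2^{D+1}$ sets $E$.

Put each index into $U$ independently with probability $1/(k+1)$. Since $|E^*|\le k$, each such $J$ is a facet of $(U,\zeta)$ with probability at least $e^{-1}(k+1)^{-D-1}$. By Lemma 4.6 there are $\lesssim n^\kappa$ such sets $J$. ∎

**Lemma 4.8.** *For $\varphi_1,\dots,\varphi_r\in\mathcal V$, put $\zeta_i=\max_j\varphi_j(X_i)$, and let $j(i)$ be the least maximising index. As the functions vary, the pair $\big(j(\cdot),\mathcal L(\zeta)\big)$ takes at most $C^n$ values.*

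*Proof.* A system of $N$ linear forms on $\mathbb R^q$ has at most $(2N+1)^q$ sign patterns. Here $q=(D+1)r\le Cn/\ln n$. The signs of the at most $nr^2$ forms $\varphi_j(X_i)-\varphi_l(X_i)$ determine $j(\cdot)$. Once $j(\cdot)$ is fixed, $\zeta$ is a linear function of $(\varphi_1,\dots,\varphi_r)$.

By Helly's theorem, the inequalities defining a set in $\mathcal L(\zeta)$ are solvable if and only if every $D+2$ of them are. On $D+2$ given indices there is a unique affine dependence $(a_i)$ among the $T(X_i)$, up to scale. As $\varphi$ varies, the vector $(\varphi(X_i)-\zeta_i)_i$ ranges over the hyperplane $\{y:\sum a_iy_i=-\sum a_i\zeta_i\}$. Solvability of the subsystem therefore depends only on the sign of $\sum a_i\zeta_i$.

So at most $n^{D+2}$ further signs determine $\mathcal L(\zeta)$. The total number of possibilities is $n^{O(q)}\le C^n$. ∎

*Completion of the proof of Theorem 2.4.* Let $\mathcal I$ be regular. Form a subfamily $\mathcal S\subset\mathcal I$ by including each block independently with probability $1/\ln n$, and adding one fixed block. Put
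$$\zeta_i=\max_{I\in\mathcal S}\varphi_I(X_i),\qquad E_J=\{i:\varphi_J(X_i)>\zeta_i\}\quad(J\in\mathcal I).$$

For fixed $i$, order the blocks by decreasing $\varphi_J(X_i)$. Only blocks that precede the first sampled one can have $i\in E_J$. Hence $\mathbb E\sum_J|E_J|\le n\ln n$, and the expected number of blocks with $|E_J|>k$ is at most $n/\ln n$. Add these blocks to $\mathcal S$ and recompute $\zeta$. This can only shrink the sets $E_J$. The enlarged family has expected size at most $2n/\ln n+1$, so for some outcome $|\mathcal S|\le r$. Repeat one of its functions, if necessary, to obtain exactly $r$ functions.

By (2.1), each block $J\notin\mathcal S$ is a subset of $E_J\in\mathcal L(\zeta)$. Once these blocks are known, the blocks of $\mathcal S$ are recovered from the map $j(\cdot)$ on the remaining indices.

Fix one of the at most $C^n$ pairs in Lemma 4.8, and let $0<\xi\le1/(2k)$. The blocks outside $\mathcal S$ have total size at most $n$. So the number of choices for this family of blocks is at most
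$$\xi^{-n}\prod_J\big(1+\xi^{|J|}\big)\le\xi^{-n}\exp\Big\{\sum_J\xi^{|J|}\Big\},$$
where $J$ runs over the nonempty subsets of members of $\mathcal L(\zeta)$. For every integer $s_0\ge0$,
$$\sum_J\xi^{|J|}\le\sum_{s=1}^{s_0}\frac{(n\xi)^s}{s!}+2\,|\mathcal L(\zeta)|\,(k\xi)^{s_0+1}.\tag{4.5}$$

In Model 2, take $s_0=0$ and $\xi=(\ln n)^{-C}$ with $C$ large. By Lemma 4.7, the right side of (4.5) is at most $n$. Hence $R_n\le(\ln n)^{Cn}$, after increasing $C$. The space $\mathcal V$ of Model 1 is contained in that of Model 2, so the same bound holds in Model 1.

In Model 3, take $s_0=d$ and $\xi=n^{-(1-1/d)}$. Then $n\xi=n^{1/d}$, so the first term of (4.5) is at most $en$. By Lemma 4.7, the second term is
$$\lesssim n^d\,n^{-(d+1)(1-1/d)}=n^{1/d},$$
which is at most $n$ for large $n$ even with the logarithmic factors, since $d\ge2$. Therefore
$$R_n\le C^n\xi^{-n}=C^n\,n^{(1-1/d)n}.$$
Together with Proposition 2.2(a) and Sections 4.2 and 4.4, this proves Theorem 2.4. ∎

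## References

Alon, N. and Onn, S. (1999). Separable partitions. *Discrete Appl. Math.* 91, 39–51.

Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 61–76.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Barnes, E. R., Hoffman, A. J. and Rothblum, U. G. (1992). Optimal partitions having disjoint convex and conic hulls. *Math. Program.* 54, 69–86.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Devillers, O., Erickson, J. and Goaoc, X. (2008). Empty-ellipse graphs. *Proc. 19th ACM–SIAM Symposium on Discrete Algorithms.*

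Dwyer, R. A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.* 6, 343–367.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

Ge, G., Shu, Y. and Xu, Z. (2026). Tverberg's theorem for unions of convex sets: sharp bounds and colored extensions. arXiv:2607.12449.

Gutiérrez, C. E. and Huang, Q. (2000). Geometric properties of the sections of solutions to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* 352, 4381–4396.

Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proc. 10th Symposium on Computational Geometry*, 332–339.

Oberlin, D. M. (2003). Affine dimension: measuring the vestiges of curvature. *Michigan Math. J.* 51, 13–26.

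Rajkowski, Ł. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Anal.* 14, 477–494.

[RN] Rajkowski, Ł. and Noble, J. (2019). A note on the geometry of the MAP partition in Conjugate Exponential Bayesian Mixture Models. arXiv:1902.01141.

Sharir, M. and Welzl, E. (2006). On the number of crossing-free matchings, cycles, and partitions. *SIAM J. Comput.* 36, 695–720.
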